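# SHARP INCLUSION CONDITIONS AND WEIGHTS IN SECOND AND HIGHER ORDER DUALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The best possible inclusion condition is found for Mangasarian's second order weak duality theorem. For convex polynomial programs of degree $d$, the condition is then removed, together with all definiteness assumptions, by attaching a weight to the dual objective. The least weight valid for all such programs is $d(d+2)/8$ for even $d$. Weighted duals of every order $2\le r\le d$ are also given. For polynomial Lagrangians convex between the points compared, their least weight is of order $d^2/r^2$, and is asymptotic to $e^2d^2/r^2$ as $r$ and $d/r$ tend to infinity. Duality theorems, and converse theorems for global dual solutions, follow. A finite weight also suffices for convex analytic programs on compact convex sets, but not for all convex $C^\infty$ programs.

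## 1. INTRODUCTION

Let $f:R^n\to R$ and $g:R^n\to R^m$ be twice continuously differentiable, and let $L(x,u)=f(x)+ug(x)$ be the Lagrangian of the problem

**1.1**
$$\underset{x}{\text{minimize}}\ \{f(x)\mid g(x)\le 0\}.$$

By applying Wolfe's dual [18] to a quadratic approximation of 1.1, Mangasarian [10] arrived at the second order dual

**1.2**
$$\underset{y,p,u}{\text{maximize}}\ \{L(y,u)-\tfrac12p\nabla^2L(y,u)p\mid \nabla L(y,u)+p\nabla^2L(y,u)=0,\ u\ge0\}.$$

Derivatives of $L$ refer to its first argument, norms of vectors are Euclidean, and transposes are omitted.

His weak duality theorem [10, Theorem 2.1] compares a primal feasible $x$ with a dual feasible $(y,p,u)$. It assumes that the eigenvalues of $\nabla^2L(\cdot,u)$ are at least $k>0$ on the segment $[x,y]$ and lie in $[a,K]$ at $y$, where $a\ge k$. It also imposes an *inclusion condition*: the ratio $\|p\|/\|x-y\|$ must avoid the open interval with endpoints

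**1.3**
$$\frac Ka\pm\Big(\frac{K^2}{a^2}-\frac ka\Big)^{1/2}.$$

We first find the exact interval that has to be avoided. It can be much shorter than 1.3, but it contains 1 unless $k=K$. This matters because $p$ is a Newton step, so the ratio tends to 1 as $y$ approaches a nondegenerate minimizer $x$ of $L(\cdot,u)$. We therefore study the *weighted second order dual*

**1.4**
$$\underset{y,p,u}{\text{maximize}}\ \{L(y,u)-\tfrac\theta2p\nabla^2L(y,u)p\mid \nabla L(y,u)+p\nabla^2L(y,u)=0,\ u\ge0\},$$

where $\theta>0$, and its analogue for Taylor polynomials of any order. For convex polynomial programs, a weight depending only on the degree and the order gives weak duality with no inclusion condition and no assumption of nonsingularity.

The usual way to dispense with 1.3 is due to Mond [11], who requires of the problem functions that
$$f(x)-f(y)\ge\nabla f(y)(x-y)+p\nabla^2f(y)(x-y)-\tfrac12p\nabla^2f(y)p.$$
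Taking $p=x-y$ shows that a $C^3$ function with this property for all $x,y,p$ has vanishing third derivatives, and so is quadratic. Weaker conditions and higher order versions appear in [12,13], and Zălinescu [20] characterizes many of the second order conditions. A later converse theorem, which retains nondegeneracy assumptions, is in [19].

Closer to our second order results is the inequality

**1.5**
$$L(x,u)\ge L(y,u)+\nabla L(y,u)(x-y)+\frac1{2\theta_0}(x-y)\nabla^2L(y,u)(x-y).$$

Inequalities of this type are used to bound the optimality gap in Newton's method [6,8], and we borrow that idea. For convex polynomials of degree $d$, the work of Ahmadi, Chaudhry and Zhang [1] gives 1.5 with $\theta_0=2d^2$; see [15, Lemma 2.1]. Ter Voert and de Klerk [17, Theorem 4.1] found the best constant in the underlying estimate $\int_0^1q\ge\lambda q(0)$ for nonnegative polynomials. We obtain the best constant in 1.5 itself and show that it is the least possible weight. Second order lower models under Hölder continuity of the Hessian are given in [5]. Bounds on the Taylor coefficients of convex polynomials, with unspecified constants, go back at least to [4]. We know of no earlier counterpart of our main higher order results, Theorems 3.2 and 3.4.

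Section 2 treats the second order duals and Section 3 the duals of higher order. Section 4 contains the proofs.

## 2. SECOND ORDER DUALITY

Our first theorem has the hypotheses and the conclusion of [10, Theorem 2.1], with the inclusion condition weakened as far as possible. We write $A\preceq B$ when $B-A$ is positive semidefinite.

**2.1 Weak Duality Theorem.** Let $x$ be feasible for 1.1 and $(y,p,u)$ for 1.2. Let $0<k\le a\le K$ and

**2.2**
$$kI\preceq\nabla^2L(s,u)\quad\forall s\in[x,y],\qquad aI\preceq\nabla^2L(y,u)\preceq KI.$$

Put
$$\rho_-=1-\sqrt{1-k/K},\qquad 
\rho_+=\begin{cases}1+\sqrt{1-k/K}&\text{if } kK\ge K^2-a^2,\\[1mm] \sqrt{(K+a)(K+a-k)/(Ka)}&\text{otherwise.}\end{cases}$$
Then $f(x)\ge L(y,u)-\frac12p\nabla^2L(y,u)p$ whenever

**2.3**
$$\|p\|\le\rho_-\|x-y\|\qquad\text{or}\qquad\|p\|\ge\rho_+\|x-y\|.$$

For all such $k,a,K$ and every $\rho\in(\rho_-,\rho_+)$, the conclusion fails for some problem in two variables and some feasible points satisfying 2.2 and $\|p\|=\rho\|x-y\|$. ∎

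Both endpoints improve strictly on 1.3 when $a<K$. If $a=k$ and $\kappa=K/k\ge(1+\sqrt5)/2$, the upper endpoint falls from $\kappa+\sqrt{\kappa^2-1}$ to $\sqrt{\kappa+1}$.

Some restriction on 1.2 is needed even arbitrarily near a solution.

**2.4 Proposition.** Let $f,g$ be of class $C^3$, let $\bar u\ge0$, and let $\nabla L(\bar x,\bar u)=0$. If $\nabla^2L(\bar x,\bar u)$ is nonsingular and $\nabla^3L(\bar x,\bar u)\ne0$, then $(\bar x,0,\bar u)$ is not a local solution of 1.2. ∎

The proof of the converse theorem [10, Theorem 2.20] shows that its hypotheses lead to exactly this situation. For $C^3$ data, that theorem therefore applies only to stationary points of 1.2 that are not local solutions. We turn to 1.4, whose objective we denote by $D_\theta(y,p,u)$.

**2.5 Weighted Weak Duality Theorem.** Let $x\in R^n$, let $(y,p,u)$ be feasible for 1.4, and let $\nabla^2L(\cdot,u)$ be positive semidefinite on $[x,y]$. Assume one of the following.

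(a) $f$ and the $g_j$ are polynomials of degree at most $d$, where $d\ge2$. In this case let
$$\theta_0=\tfrac12\lfloor d/2\rfloor\,(\lceil d/2\rceil+1).$$

(b) $f$ and $g$ are real analytic near a compact convex set $X$ containing $x$ and $y$. In this case $\theta_0$ is a suitable positive constant depending only on $f,g,X$.

(c) Condition 2.2 holds. In this case let $\theta_0=K/k$.

Then, with $h=x-y$ and $H=\nabla^2L(y,u)$,

**2.6**
$$L(x,u)-D_\theta(y,p,u)\ge\frac1{2\theta_0}(h-\theta_0p)H(h-\theta_0p)+\frac{\theta-\theta_0}2\,pHp.$$

In particular, $f(x)\ge D_\theta(y,p,u)$ if $x$ is feasible for 1.1 and $\theta\ge\theta_0$. In (a) and (c), this last assertion has counterexamples for every $\theta<\theta_0$. For even $d$, the counterexample in (a) is convex on the whole space. ∎

Case (a) gives $\theta_0=1$ for quadratic programs, so that 1.2 is recovered. It gives $\theta_0=3$ for quartic programs and $\theta_0=d(d+2)/8$ for every even $d$.

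Inequality 2.6 also extends weak duality for the unweighted dual to singular Hessians. For $\theta=1$, its right side is nonnegative when $(h-p)H(h-p)\ge(1-1/\theta_0)hHh$.

Analyticity in (b) cannot be replaced by smoothness.

**2.7 Proposition.** There is a convex $C^\infty$ program in one variable with the following property. For every $\theta$, problem 1.4 has feasible points, with $y$ arbitrarily near a primal solution, whose objective exceeds the primal minimum. The same is true of the duals 3.1 below, for every order. ∎

**2.8 Duality Theorem.** Let $(\bar x,\bar u)$ satisfy the Kuhn-Tucker conditions for 1.1. Then $(\bar x,0,\bar u)$ is feasible for 1.2 and 1.4, with objective value $f(\bar x)$. This value is not exceeded at any feasible point of 1.2 satisfying 2.2 and 2.3 with $x=\bar x$. Nor is it exceeded at any feasible point of 1.4 to which Theorem 2.5 applies with $x=\bar x$ and $\theta\ge\theta_0$. In particular, for convex polynomials $f,g_j$ and $\theta\ge\theta_0$, the point $(\bar x,0,\bar u)$ is a global solution of 1.4. ∎

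Such a $\bar u$ exists whenever $\bar x$ solves 1.1 and a constraint qualification holds there [9].

**2.9 Converse Duality Theorem.** Let $f$ and $g$ be convex on $R^n$. Assume one of the following.

(a) They are polynomials of degree at most $d$, where $d\ge2$, and $X=R^n$.

(b) They are analytic near a compact convex set $X$ that contains a Kuhn-Tucker point of 1.1.

Let $\theta>\theta_0$, with $\theta_0$ from the corresponding case of Theorem 2.5. Let $(\bar y,\bar p,\bar u)$ be a global solution of 1.4 subject to $y\in X$. Then 1.1 has a global solution $\bar x$ with Kuhn-Tucker multiplier $\bar u$, the two optimal values agree, and both $\bar x$ and $\bar y$ minimize $L(\cdot,\bar u)$ on $R^n$. If that minimizer is unique, $\bar y$ solves 1.1. ∎

No condition is placed on the rank of the Hessian or on third derivatives. In (a), not even the feasibility of 1.1 is assumed. The theorem makes no assertion about dual solutions that are merely local.

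## 3. HIGHER ORDER DUALITY

For the higher order dual of [10], that paper proves no weak duality theorem, and its duality theorem yields only a Kuhn-Tucker point. We obtain weak duality and a true maximum by using weighted Taylor approximations.

Fix $r\ge2$, let $f,g$ be of class $C^r$, and put
$$T(y,u,p)=\sum_{j=0}^r\frac1{j!}\nabla^jL(y,u)p^j,\qquad \Delta(y,p,u)=L(y,u)-T(y,u,p).$$
Let $S(y,u)$ be the set of $z\in R^n$ for which $t\mapsto T(y,u,tz)$ is nonincreasing on $[0,1]$. The *weighted dual of order $r$* is

**3.1**
$$\underset{y,p,u}{\text{maximize}}\ \{L(y,u)-\theta\Delta(y,p,u)\mid p\text{ minimizes }T(y,u,\cdot)\text{ on }S(y,u),\ u\ge0\}.$$

Since $0\in S(y,u)$, we have $\Delta\ge0$ at feasible points.

Suppose that $T(y,u,\cdot)$ is convex. Its minimizers on any segment $[0,z]$ then belong to $S(y,u)$, so the constraint on $p$ is equivalent to the constraint $\nabla_pT=0$ of [10]. In particular, 3.1 with $r=2$ is 1.4 when $f$ and $g$ are convex.

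For nonconvex $T$, the constraint is a global one and may be hard to verify, but stationarity cannot take its place. The convex function $t^2+t^3+t^4$ has minimum value 0. Its cubic Taylor polynomial at 0 has a stationary point with value $4/27$, which would violate weak duality for every $\theta>0$.

**3.2 Weak Duality Theorem.** Let $x\in R^n$, let $(y,p,u)$ be feasible for 3.1, and let $L(\cdot,u)$ be convex on $[x,y]$. Assume one of the following.

(a) $f$ and the $g_j$ are polynomials of degree at most $d$, where $d\ge r$. In this case let

**3.3**
$$\theta_0=\frac r{r-1}\left(1+\Big(\frac{r^3}4\Big)^{1/r}\frac{e^2(d-1)^2}{r^2}\right).$$

(b) $f$ and $g$ are real analytic near a compact convex set $X$ containing $x$ and $y$. In this case $\theta_0$ is a suitable positive constant depending only on $f,g,X,r$.

(c) $f,g$ are of class $C^{r+1}$ and $\nabla^{r+1}L(s,u)(x-y)^{r+1}\ge0$ for all $s\in[x,y]$. In this case let $\theta_0=1$.

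Then for every $\theta\ge\theta_0$,
$$L(x,u)\ge L(y,u)-\theta\Delta(y,p,u).$$
In particular, $f(x)$ is at least the dual objective if $x$ is feasible for 1.1. ∎

Case (c) is useful for odd $r$. For example, it holds for all $x,y$ and $u\ge0$ if each of $f,g_j$ is an affine function plus a sum of exponentials of affine functions.

To measure the sharpness of (a), let $\theta(d,r)$ be the infimum of the weights for which $f(x)\ge L(y,u)-\theta\Delta(y,p,u)$ holds in every instance of that case with $x$ feasible for 1.1.

**3.4 Theorem.** For $2\le r\le d$,
$$\frac1{64}\,\frac{d^2}{r^2}\le\theta(d,r)\le24\,\frac{d^2}{r^2}.$$
The lower bound holds already for problems in one variable in which $L$ and $T$ are convex on the whole line. Moreover,
$$\theta(d,r)=(e^2+o(1))\frac{d^2}{r^2}\qquad\text{as } r\to\infty \text{ and } d/r\to\infty.\qquad∎$$

The examples giving the constant $e^2$ are convex on the line for even $r$, and on a half-line for odd $r$.

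**3.5 Duality Theorem.** Let $f$ and $g$ be convex on $R^n$, and let $(\bar x,\bar u)$ satisfy the Kuhn-Tucker conditions for 1.1. Then $(\bar x,0,\bar u)$ is feasible for 3.1, with objective value $f(\bar x)$. This value is not exceeded at any feasible point to which Theorem 3.2 applies with $x=\bar x$ and $\theta\ge\theta_0$. In particular, for polynomials as in case (a) and $\theta\ge\theta_0$, the point $(\bar x,0,\bar u)$ is a global solution of 3.1. ∎

**3.6 Converse Duality Theorem.** Theorem 2.9 remains true with 3.1 in place of 1.4, with $d\ge r$ in case (a), and with $\theta_0$ taken from the corresponding case of Theorem 3.2. ∎

## 4. PROOFS

We need three lemmas. The first is a classical computation with orthogonal polynomials. Like [17, Theorem 4.1], it starts from the Markov-Lukács theorem.

**4.1 Lemma.** Let $d\ge2$, and let $q$ be a polynomial of degree at most $d-2$ that is nonnegative on $[0,1]$. Then
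$$q(0)\le\lfloor d/2\rfloor(\lceil d/2\rceil+1)\int_0^1(1-t)q(t)\,dt.$$
Equality holds for some such $q$ with $q(0)=1$, which is a square if $d$ is even.

*Proof.* Write $d=2N+\alpha-1$ with $\alpha\in\{1,2\}$, so that the constant is $N(N+\alpha)$. By continuity, we may assume that $q$ has degree exactly $d-2$. By [16, Theorem 1.21.1],
$$q=P^2+t(1-t)Q^2\quad(\alpha=1),\qquad q=(1-t)P^2+tQ^2\quad(\alpha=2),$$
with $\deg P<N$. Thus $q(0)=P(0)^2$ and $(1-t)q\ge(1-t)^\alpha P^2$ on $[0,1]$.

The orthonormal polynomials $\pi_i$ for the weight $(1-t)^\alpha$ on $[0,1]$ satisfy $\pi_i(0)^2=2i+\alpha+1$ [16, (4.1.1), (4.3.3)]. Since $\sum_{i<N}(2i+\alpha+1)=N(N+\alpha)$, the Cauchy-Schwarz inequality gives
$$P(0)^2\le N(N+\alpha)\int_0^1(1-t)^\alpha P^2\,dt.$$
Equality holds throughout for $q=(1-t)^{\alpha-1}P^2$ with $P$ proportional to $\sum_{i<N}\pi_i(0)\pi_i$. Q.E.D.

The second lemma is an inequality of Bernstein type. The idea of deriving such inequalities from the finite generation of an ideal of Taylor coefficients is known; see [14]. We write $\|\cdot\|_\infty$ for the maximum norm on $[0,1]$.

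**4.2 Lemma.** Let $V$ be a finite dimensional space of functions analytic on an open set containing the compact convex set $X$, and let $j\ge1$. There is a constant $C>0$ such that $\|\chi^{(j)}\|_\infty\le C\|\chi\|_\infty$ for every function $\chi(t)=F(y+t(x-y))$ with $F\in V$ and $x,y\in X$.

*Proof.* Let $F_w$ be the element of $V$ with coordinate vector $w$ in a fixed basis. Put $a_i(s,v,w)=\nabla^iF_w(s)v^i$. These functions are analytic, and $a_{i+1}=\partial a_i$ for $\partial=\sum_lv_l\,\partial/\partial s_l$.

Consider a point of the compact set $Z=X\times\{\|v\|=1\}\times\{\|w\|=1\}$. The ring of analytic germs at that point is Noetherian. Hence, for some $N$, we have $a_N=\sum_{i<N}c_ia_i$ on a neighborhood of the point, with analytic $c_i$. Applying $\partial$ gives an identity of the same form, on the same neighborhood, for every larger $N$.

By compactness, there are therefore $N>j$ and $C_1$ such that $|a_N|\le C_1\sum_{i<N}|a_i|$ on $Z$.

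We may assume that $\|w\|=1$ and $x-y=\ell v$, where $\|v\|=1$ and $0<\ell\le\operatorname{diam}X$. Then $\chi^{(i)}(t)=\ell^ia_i(y+t\ell v,v,w)$. Consequently
$$\|\chi^{(N)}\|_\infty\le C_2\sum_{i<N}\|\chi^{(i)}\|_\infty,$$
with $C_2>0$ independent of $F,x,y$. The standard interpolation inequality on $C^N[0,1]$ states that for each $\varepsilon>0$ there is a $C_\varepsilon$ with
$$\sum_{i<N}\|\chi^{(i)}\|_\infty\le\varepsilon\|\chi^{(N)}\|_\infty+C_\varepsilon\|\chi\|_\infty.$$
Taking $\varepsilon=1/(2C_2)$ bounds the left side by $2C_\varepsilon\|\chi\|_\infty$. Q.E.D.

The third lemma compares the decrease of a convex function with that of its Taylor polynomial.

**4.3 Lemma.** Let $r\ge2$, and let $\varphi\in C^r[0,1]$ be nonnegative and nonincreasing, with $A=\varphi(0)>0$. Let $\psi$ be its Taylor polynomial of order $r-1$ at 0. Suppose that $\mu>0$, $0<b\le1$, and
$$\|\varphi'\|_\infty\le\mu A,\qquad\|\varphi^{(r)}\|_\infty\le(r-1)!\,Ab^{-r}.$$
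Put $\nu=\max\{1,\mu b\}$. Then there is a $\tau\in(0,b]$ such that $\psi\ge0$ on $[0,\tau]$ and
$$\int_0^1\varphi\le\frac r{r-1}\Big(1+\frac{(2\nu)^{1/r}}b\Big)\int_0^\tau\psi.$$

*Proof.* The function $\varphi(t)-A(t/b)^r$ is strictly decreasing, positive at 0, and nonpositive at $b$. Let $\tau$ be its zero. For $0\le t\le\tau$, Taylor's theorem gives
$$|\varphi(t)-\psi(t)|\le\frac Ar(t/b)^r\le\frac{\varphi(t)}r.$$
Hence $\psi\ge(1-1/r)\varphi\ge0$ on $[0,\tau]$, and $J=\int_0^\tau\varphi$ satisfies $J\le\frac r{r-1}\int_0^\tau\psi$.

Monotonicity gives $J\ge\tau\varphi(\tau)$. The bound $\varphi(t)\ge A(1-\mu t)$ gives
$$J\ge\tfrac12A\min\{\tau,1/\mu\}\ge \frac{A\tau}{2\nu}.$$
With $\xi=\tau/b$ we have $\varphi(\tau)=A\xi^r$, and so
$$\frac{\varphi(\tau)}J\le\frac1b\min\{\xi^{-1},\,2\nu\xi^{r-1}\}\le\frac{(2\nu)^{1/r}}b.$$
The last step bounds the minimum by the geometric mean with exponents $(r-1)/r$ and $1/r$. The lemma now follows from $\int_0^1\varphi\le J+\varphi(\tau)$. Q.E.D.

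In all the examples below, $g\equiv-1$ and $u=0$. Thus every $x$ is primal feasible and $L=f$.

**Proof of Theorem 2.1.** Put $h=x-y$, $H=\nabla^2L(y,u)$ and $z=2h-p$. Feasibility gives $f(x)\ge L(x,u)$ and $\nabla L(y,u)=-pH$. By Taylor's theorem and 2.2,
$$2\big(f(x)-D_1(y,p,u)\big)\ge k\|h\|^2-2pHh+pHp=k\|h\|^2-pHz.$$
This settles the case $h=0$.

Otherwise, put $\rho=\|p\|/\|h\|$ and $\sigma=\|z\|/\|h\|$, so that $|2-\rho|\le\sigma\le2+\rho$. We have $2pz=(4-\rho^2-\sigma^2)\|h\|^2$, and $H-\frac{K+a}2I$ has operator norm at most $\frac{K-a}2$. Hence

**4.4**
$$\frac{pHz}{\|h\|^2}\le\frac{K+a}4(4-\rho^2-\sigma^2)+\frac{K-a}2\rho\sigma.$$

On the range of $\sigma$, the right side is largest at $\sigma=\max\{|2-\rho|,\ \rho(K-a)/(K+a)\}$. Its value there is
$$M(\rho)=\begin{cases}K\rho(2-\rho),&0\le\rho\le1+a/K,\\ K+a-\dfrac{Ka}{K+a}\rho^2,&1+a/K\le\rho\le1+K/a,\\ a\rho(2-\rho),&\rho\ge1+K/a.\end{cases}$$
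This continuous function increases on $[0,1]$ and decreases afterwards. Also $M(1+a/K)=(K^2-a^2)/K$ and $M(1+K/a)\le0$. Solving $M(\rho)=k$ shows that $M(\rho)>k$ exactly when $\rho_-<\rho<\rho_+$. This proves the first assertion.

For the comparison with 1.3, note that the numbers 1.3 are the roots of $2K\rho-a\rho^2=k$. If $a<K$ and $\rho>0$, the difference $2K\rho-a\rho^2-M(\rho)$ is positive on the two outer ranges. It is concave on the middle range, and hence positive there too.

Now let $\rho_-<\rho<\rho_+$. Choose $h,p\in R^2$ with $\|h\|=1$ and $\|p\|=\rho$ such that $\sigma$ has its maximizing value. Choose a symmetric orthogonal matrix $Q$ with $pQz=\|p\|\|z\|$, and put $H=\frac{K+a}2I+\frac{K-a}2Q$. Equality then holds in 4.4. In orthonormal coordinates in which $H$ is diagonal, define

**4.5**
$$f(s)=-pHs+\frac k2\|s\|^2+\sum_i(H_{ii}-k)\,\varepsilon\Big(\sqrt{\varepsilon^2+s_i^2}-\varepsilon\Big).$$

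Then $\nabla f(0)=-pH$, $\nabla^2f(0)=H$, and $kI\preceq\nabla^2f\preceq KI$ everywhere. For $y=0$ and $x=h$,
$$2\big(f(x)-D_1(0,p,0)\big)=k-M(\rho)+O(\varepsilon),$$
which is negative for small $\varepsilon>0$. Q.E.D.

**Proof of Proposition 2.4.** Choose $h$ with $c=\nabla^3L(\bar x,\bar u)h^3>0$, and let $y=\bar x+th$. For small $t>0$, the constraint of 1.2 with $u=\bar u$ has a solution $p=-th+O(t^2)$.

Let $Q$ be the quadratic Taylor polynomial of $L(y+\cdot,\bar u)$ at 0. It is stationary at $p$, and $Q(p)$ is the dual objective. Therefore
$$Q(p)=Q(-th)+O(t^4)=L(\bar x,\bar u)+\tfrac16ct^3+o(t^3).$$
This exceeds $L(\bar x,\bar u)$ for small $t>0$. Q.E.D.

**Proof of Theorem 2.5.** Put $\chi(t)=L(y+th,u)-L(y,u)-t\nabla L(y,u)h$. Inequality 1.5 says that $\chi''(0)\le2\theta_0\chi(1)$, and we verify it in each case.

In (a), apply Lemma 4.1 to $q=\chi''$, using $\chi(1)=\int_0^1(1-t)\chi''(t)\,dt$.

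In (b), $\chi$ is nonnegative and nondecreasing, so $\|\chi\|_\infty=\chi(1)$. Apply Lemma 4.2 with $j=2$ to the span of $f$, the components of $g$, and the affine functions.

In (c), we have $\chi''(0)\le K\|h\|^2$ and $\chi(1)\ge k\|h\|^2/2$.

By 1.5 and dual feasibility,
$$L(x,u)-D_\theta(y,p,u)\ge\frac1{2\theta_0}hHh-pHh+\frac\theta2pHp.$$
Completing the square gives 2.6.

For sharpness in (a), take the extremal $q$ of Lemma 4.1 and put
$$f(t)=-t/\theta_0+\int_0^t(t-s)q(s)\,ds,\qquad y=0,\quad p=1/\theta_0,\quad x=1.$$
Then $f(1)=-1/(2\theta_0)$ and $D_\theta=-\theta/(2\theta_0^2)$. So weak duality fails if $\theta<\theta_0$.

For (c), use 4.5 in one variable with $H=K$, $p=k/K$, $y=0$ and $x=1$. Then $2(f(1)-D_\theta)=-k+\theta k^2/K+O(\varepsilon)$, which is negative for $\theta<K/k$ and small $\varepsilon$. Q.E.D.

**Proof of Proposition 2.7.** Let $\beta$ be a $C^\infty$ function with values in $[0,1]$, supported in $[-1,1]$ and equal to 1 on $[-\frac12,\frac12]$. Put $y_i=2^{-i}$ and
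$$q(t)=\sum_{i\ge1}2^{4i-i^2}\beta\big(2^{4i}(t-y_i)\big),\qquad f(t)=\int_0^t(t-s)q(s)\,ds.$$
The terms of $q$ are supported in the disjoint intervals $[\frac78y_i,\frac98y_i]$. Their derivatives of any fixed order tend uniformly to zero. So $f$ is convex and $C^\infty$, with minimum $f(0)=0$.

The integral of the $i$th term lies between $2^{-i^2}$ and $2\cdot2^{-i^2}$. Thus $0\le f'(y_i)\le4\cdot2^{-i^2}$, and the term with index $i+1$ gives
$$f(y_i)\ge\tfrac7{16}\,2^{-i}\,2^{-(i+1)^2}\ge2^{-i^2-3i-3}.$$

Near $y_i$, the function $f$ is a strictly convex quadratic. Its Newton step is therefore dual feasible for every order, with
$$\Delta=\frac{f'(y_i)^2}{2f''(y_i)}\le2^{3-i^2-4i}.$$
Hence $f(y_i)-\theta\Delta>0$ as soon as $2^{i-6}>\theta$. Q.E.D.

**Proof of Theorem 3.2.** Let $x'$ minimize $L(\cdot,u)$ on $[x,y]$. It suffices to prove that $L(y,u)-L(x',u)\le\theta_0\Delta$, and we may assume that the left side is positive.

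Put $h=x'-y$ and $\varphi(t)=-\nabla L(y+th,u)h$. By convexity, $\varphi$ is nonincreasing on $[0,1]$. By the choice of $x'$, we have $\varphi(1)\ge0$. Moreover,
$$\int_0^1\varphi=L(y,u)-L(x',u)>0,$$
so $A=\varphi(0)=\|\varphi\|_\infty>0$.

The Taylor polynomial of $\varphi$ of order $r-1$ is $\psi(t)=-\frac d{dt}T(y,u,th)$. If $\psi\ge0$ on $[0,\tau]$, then $\tau h\in S(y,u)$, and dual feasibility gives

**4.6**
$$\int_0^\tau\psi=L(y,u)-T(y,u,\tau h)\le\Delta.$$

In case (c), $\varphi^{(r)}\le0$. Thus $\psi\ge\varphi\ge0$ on $[0,1]$, and 4.6 with $\tau=1$ finishes the proof.

In case (b), the function $-\nabla L(\cdot,u)h$ belongs to the span of the first partial derivatives of $f$ and of the components of $g$. Lemma 4.2 supplies constants $\mu$ and $b$ for Lemma 4.3 that depend only on $f,g,X,r$. The result follows from that lemma and 4.6.

In case (a), $\varphi-A/2$ has degree at most $N=d-1$ and is bounded by $A/2$ in absolute value on $[0,1]$. The Markov inequalities [3, Chapter 5] state that a polynomial $P$ of degree at most $N$ satisfies
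$$\|P^{(j)}\|_\infty\le\frac{4^j\,j!}{(2j)!}\prod_{l=0}^{j-1}(N^2-l^2)\,\|P\|_\infty.$$
Since $(2r)!\ge(2r/e)^{2r}$, we obtain
$$\|\varphi'\|_\infty\le N^2A,\qquad\|\varphi^{(r)}\|_\infty\le\tfrac12A\,r!\,(eN/r)^{2r}.$$
Lemma 4.3 therefore applies with
$$\mu=N^2,\qquad b=\Big(\frac2r\Big)^{1/r}\frac{r^2}{e^2N^2}.$$
Here $b\le4/e^2<1$, because $2\le r\le2N$. Also $\nu\le r^2/4$. Hence
$$\frac{(2\nu)^{1/r}}b\le\Big(\frac{r^3}4\Big)^{1/r}\frac{e^2N^2}{r^2},$$
and 4.6 gives the result with the constant 3.3. Q.E.D.

**Proof of Theorem 3.4.** *Upper bounds.* The number 3.3 is at most $d^2/r^2$ times
$$\frac r{r-1}\big(1+(r^3/4)^{1/r}e^2\big).$$
For $r=2$, this factor is $2(1+\sqrt2e^2)<24$. For $r\ge3$ we have $r^3\le2^{r+2}$, so the factor is at most $\frac32(1+2e^2)<24$. The number 3.3 is also asymptotic to $e^2d^2/r^2$ as $r$ and $d/r$ tend to infinity.

Both lower bounds use $y=0$, $x=1$ and a function of the form

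**4.7**
$$f(t)=-t+\int_0^t(t-s)q(s)\,ds,\qquad q\ge0\ \text{ on }[0,\infty).$$

Note that $f(1)\le-1+\int_0^1q$. We abbreviate $T(0,0,t)$ to $T(t)$.

*The uniform lower bound.* Let $l$ be the largest odd integer less than $r$, and let $N=\lfloor(d-l-1)/2\rfloor$. Choose $P(t)=1+\sum_{i=2}^Nv_it^i$ to minimize $J=\int_0^1t^{l-1}P^2\,dt$.

Müntz's formula [3, Section 4.2] states that, for distinct nonnegative exponents, the squared distance in $L^2[0,1]$ from $t^\lambda$ to the span of the $t^{\lambda_i}$ is
$$\frac1{2\lambda+1}\prod_i\Big(\frac{\lambda_i-\lambda}{\lambda_i+\lambda+1}\Big)^2.$$
Taking $\lambda=(l-1)/2$ and $\lambda_i=\lambda+i$ gives
$$lJ=\prod_{i=2}^N\Big(\frac i{i+l}\Big)^2\le(l+1)^2\binom{N+l}l^{-2}.$$

Put $q=t^{l-1}P^2/(2J)$ in 4.7. Then $f$ is convex on $R$, has degree at most $d$, and satisfies $f(1)\le-\frac12$. Since $P$ has no linear term and $l+1\le r\le l+2$,
$$T(t)=-t+\frac{t^{l+1}}{2Jl(l+1)}.$$
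This polynomial is convex, and its minimizer is $p=(2lJ)^{1/l}$.

We have $2(l+1)^2\le8^l$, $\binom{N+l}l\ge\big(\frac{N+l}l\big)^l$ and $N+l\ge(d-1)/2$. Therefore
$$\Delta\le p\le\frac{8l^2}{(N+l)^2}\le32\frac{(r-1)^2}{(d-1)^2}\le32\frac{r^2}{d^2}.$$
Weak duality requires $\theta\Delta\ge\frac12$, and hence $\theta\ge d^2/(64r^2)$.

*The asymptotic lower bound.* Let $r$ and $d/r$ be large. Put $N=\lfloor d/4\rfloor$, let $\sigma\in\{0,1\}$ have the parity of $r$, and let $j=r-1-\sigma$, which is odd. With $C_N$ the Chebyshev polynomial of degree $N$, define
$$w(t)=\frac{1-C_N(1-2t)}{2N^2t}=\sum_{i=0}^{N-1}(-1)^iw_it^i,\qquad w_i=\frac{2\cdot4^i}{(2i+2)!}\prod_{l=1}^i(N^2-l^2).$$
This is the Fejér kernel: $w(\sin^2\alpha)=\sin^2N\alpha/(N^2\sin^2\alpha)$. All its zeros lie in $(0,1]$, and $0\le w(t)\le\min\{1,1/(N^2t)\}$ on that interval.

In 4.7, take
$$q(t)=r^{-1}N^2(N^2t)^\sigma w(t)^4.$$
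Then $\deg f\le d$ and
$$\int_0^1q\le\frac1r\int_0^\infty s^\sigma\min\{1,s^{-4}\}\,ds\le\frac2r.$$
Thus $f(1)\le-1+2/r$.

Write $w^4=\sum_i(-1)^ic_it^i$. The $c_i$ are the elementary symmetric functions of the reciprocals of the zeros of $w^4$, and $c_0=1$. By Newton's inequalities [7, Theorem 51], the sequence $i!\,c_i$ is log-concave. Put $b=c_j^{-1/j}$. For $j\le i\le4N-4$, log-concavity and the arithmetic-geometric mean inequality give
$$\frac{(i+1)c_{i+1}}{c_i}\le(j!\,c_j)^{1/j}\le\frac{j+1}{2b}.$$
Log-concavity also gives $b\ge1/c_1\ge3/(4N^2)$.

Fix $\eta\in(0,\frac12]$ and put $t_1=(1+\eta)b$. For $0<t\le t_1$ and $i\ge j$, we have $c_{i+1}t\le\frac34c_i$. Since $j$ is odd,
$$T''(t)-q(t)=\frac{N^2(N^2t)^\sigma}r\big(c_jt^j-c_{j+1}t^{j+1}+\cdots\big)\ge\frac{N^2(N^2t)^\sigma}{4r}\Big(\frac tb\Big)^j.$$
In particular, $T''>0$ on $(0,t_1]$. Integrating, and using $j+\sigma+1=r$ and $N^2t_1\ge\frac34$, we get
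$$T'(t_1)\ge-1+\frac{(1+\eta)^j}{8r^2},$$
which is positive for large $r$.

Thus $T'$ increases from $-1$ at the origin and changes sign at some $p\in(0,t_1)$. It follows that $S(0,0)=[0,p]$, that $(0,p,0)$ is feasible for 3.1, and that $\Delta\le p\le t_1$. Weak duality therefore requires
$$\theta\ge\frac{1-2/r}{1+\eta}\,c_j^{1/j}.$$

Finally, write $j=i_1+i_2+i_3+i_4$ with integers differing from $j/4$ by less than 1. Then $c_j\ge w_{i_1}w_{i_2}w_{i_3}w_{i_4}$. Each of these indices $i$ satisfies $i\to\infty$ and $i/N\to0$. Stirling's formula therefore gives
$$w_i^{1/i}\sim e^2N^2/i^2\sim e^2d^2/r^2.$$
Hence $c_j^{1/j}\ge(1-o(1))e^2d^2/r^2$. Since $\eta$ was arbitrary, the proof is complete. Q.E.D.

**Proof of Theorems 2.8 and 3.5.** Feasibility of $(\bar x,0,\bar u)$ for 1.2 and 1.4 follows from $\nabla L(\bar x,\bar u)=0$. For 3.1 we use the following fact.

**4.8** If $u\ge0$ and $y$ minimizes $L(\cdot,u)$ on $R^n$, then $(y,0,u)$ is feasible for 3.1.

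To see this, let $z\in S(y,u)$. If the polynomial $t\mapsto T(y,u,tz)-L(y,u)$ were nonzero, its lowest nonzero coefficient would be negative. Taylor's theorem would then give $L(y+tz,u)<L(y,u)$ for small $t>0$, a contradiction. So $T(y,u,\cdot)$ is constant on $S(y,u)$, which proves 4.8.

Under the hypotheses of Theorem 3.5, $\bar x$ minimizes $L(\cdot,\bar u)$, so 4.8 applies. In each dual, the objective value at $(\bar x,0,\bar u)$ is $L(\bar x,\bar u)=f(\bar x)$. The remaining assertions are Theorems 2.1, 2.5 and 3.2 with $x=\bar x$. Q.E.D.

**Proof of Theorems 2.9 and 3.6.** Since $f$ and $g$ are convex, 1.4 is the case $r=2$ of 3.1, and we treat the two theorems together. Put $\bar\Delta=\Delta(\bar y,\bar p,\bar u)\ge0$, and let $v=L(\bar y,\bar u)-\theta\bar\Delta$ be the dual optimal value. By Theorem 2.5 or 3.2,

**4.9**
$$L(x,\bar u)\ge v+(\theta-\theta_0)\bar\Delta\qquad\forall x\in X.$$

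We first find a primal feasible $\bar x\in X$ with $f(\bar x)\le v$. In case (b), the given Kuhn-Tucker point has this property by Theorem 3.5.

In case (a), we use the theorem that a convex polynomial which is bounded below on a nonempty set defined by finitely many convex polynomial inequalities attains its infimum there [2]. Together with 4.8, it gives

**4.10**
$$\inf_xL(x,u)\le v\qquad\forall u\ge0.$$

It also shows that the problem
$$\underset{x,t}{\text{minimize}}\ \{t\mid f(x)-v\le t,\ \ g_j(x)\le t\ (j=1,\dots,m),\ \ t\ge0\}$$
has a solution $(\bar x,\bar t)$.

Suppose that $\bar t>0$. The convex functions $f-v-\bar t$ and $g_j-\bar t$ are then nowhere all negative. By the generalized Gordan theorem [9, Chapter 4], some convex combination of them is nonnegative on $R^n$. Thus there are $w_0\ge0$ and $w\ge0$ with
$$w_0(f(x)-v)+wg(x)\ge\bar t\qquad\forall x.$$
Add the inequality $L(x,\bar u)-v\ge0$, which follows from 4.9, and divide by $1+w_0$. This gives
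$$L\Big(x,\frac{\bar u+w}{1+w_0}\Big)\ge v+\frac{\bar t}{1+w_0}\qquad\forall x,$$
contrary to 4.10. Hence $\bar t=0$, and $\bar x$ has the required property.

In both cases, 4.9 now yields
$$v\ge f(\bar x)\ge L(\bar x,\bar u)\ge v+(\theta-\theta_0)\bar\Delta.$$
Since $\theta>\theta_0$, it follows that $\bar\Delta=0$, that $\bar ug(\bar x)=0$, and that
$$f(\bar x)=L(\bar x,\bar u)=v=L(\bar y,\bar u).$$

If $\nabla L(\bar y,\bar u)$ were nonzero, a small negative multiple of it would lie in $S(\bar y,\bar u)$ and would force $\bar\Delta>0$. So this gradient vanishes, and $\bar y$ minimizes the convex function $L(\cdot,\bar u)$. The point $\bar x$ has the same value, so it is a minimizer as well. Thus $(\bar x,\bar u)$ satisfies the Kuhn-Tucker conditions, and by convexity $\bar x$ solves 1.1. Q.E.D.
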